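# Self-Calibration of Sensorless Electromechanical Systems without Force Ripple: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a magnetic electromechanical system can recover its flux, position, current and voltage biases, resistance and unknown magnetic parameters from its terminals, while its force converges to the commanded one. No excitation hypothesis and no mechanical model are used, and standstill is allowed. The systems considered are fully actuated, with an energy that is strongly convex in the flux and known up to finitely many parameters. The unknown constants, the speed and the rate of the force command have known bounds, and no voltage limit is prescribed. We prove that the task is solvable, with finite gain from small noise, if and only if the constant-force contours of the machine pass two static tests. In that case a finite-dimensional controller solves it from every initial state. Nonlinear magnetics and one spare winding are necessary, and one spare winding is generically sufficient. The tests are worked out for a saturated synchronous motor and for multi-axis magnetic levitation.

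## I. Introduction

A sensorless drive infers flux and position from currents and voltages. This inference is corrupted by sensor offsets and by errors in the resistance and in the magnetic characteristic. These errors must be identified during operation, preferably without disturbing the force delivered to the load.

Flux observers with convergence proofs often start from a relation between flux and current that does not contain the position. For the permanent magnet synchronous motor (PMSM) this idea was introduced in [2] and made global in [3]. It was extended to unknown magnet flux in [4], to unknown resistance in [5] and to salient rotors in [6]. Pyrkin, Vedyakov, Ortega and Bobtsov [1] treat multiport systems with biased sensors, assuming that the relation is quadratic and that a regressor is persistently exciting (PE). The recent designs of [7] admit polynomial outputs and need excitation only on an interval. Signal injection creates excitation deliberately [8]–[10], but its analysis by averaging leaves an error that depends on the injection period. The work closest to our aim is [11]. There, injection is asymptotically decoupled from the torque of a PMSM with unknown resistance, provided the speed stays away from zero.

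The authors of [1] ask how their PE condition can be traced back to the external signals, which physical systems are admissible, and when the mechanical coordinates can be recovered. In their simulations excitation comes from an oscillating position reference. We address these questions when excitation must not disturb the mechanics. The flux may then move only along a contour of constant force. The key observation is that, on such a contour, *an error is invisible to first order exactly when the change it causes in the magnetic energy is constant*.

For the class of Section II, the contributions are as follows.

- **C1.** A necessary and sufficient condition for self-calibration without force ripple. It involves only the magnetic energy, and the necessity applies to every causal controller.
- **C2.** A finite-dimensional controller that converges globally whenever the condition holds.
- **C3.** A sharp count of windings. Without a spare winding, or with linear magnetics, even the force alone cannot be controlled exactly. With one spare winding the condition holds generically, for any number of mechanical coordinates and unknown parameters.

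Section II states the problem and Section III the condition. Section IV contains the main results, Section V two examples and Section VI closing remarks. The longer proofs are in the appendices.

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm and $(\cdot)^\dagger$ the pseudoinverse. We write $h_q$ for the Jacobian of $h$ with respect to $q$, and likewise for the maps $f,z,\Lambda$. These maps and the energies are smooth on a neighbourhood of their stated domains. Differences of angles are taken in $(-\pi,\pi]$. We set $\mathrm{Sgn}(s)=s/|s|$ for $s\ne0$, and $\mathrm{Sgn}(0)$ is the closed unit ball. The letter $C$ denotes positive constants.

## II. Problem Formulation

### A. The class of electromechanical systems

There are $n_E$ windings, each fed by a voltage source, and $n_M\ge1$ mechanical coordinates:
$$\dot\lambda=-Ri+u,\qquad i=\nabla_\lambda H_E(\lambda,q,\eta),\qquad F=-\nabla_qH_E(\lambda,q,\eta).$$
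The matrix $R=R^\top>0$ is unknown. The vector $\eta\in\mathbb R^{n_\eta}$, possibly absent, collects unknown magnetic parameters. The position lies in a set $Q$ that is a product of $n_M$ factors, each a circle or a compact interval of positive length. The measured current and the commanded voltage are
$$i_m=i+\delta_i+\nu_i,\qquad u_m=u+\delta_u+\nu_u,$$
with constant biases $\delta_i,\delta_u$ and noises $\nu_i,\nu_u$.

The current bias can be absorbed in the energy. Define $p:=\mathrm{col}(\delta_i,\eta)\in\mathbb R^{n_p}$ and
$$H(\lambda,q,p):=H_E(\lambda,q,\eta)+\delta_i^\top\lambda,\qquad h:=\nabla_\lambda H,\qquad f:=-\nabla_qH.$$
The model becomes
$$\dot\lambda=u_m+\Theta\phi+\nu_\lambda,\qquad i_m=h(\lambda,q,p)+\nu_i,\tag{1}$$
where $\phi:=\mathrm{col}(1,i_m)$, $\Theta:=[\,R\delta_i-\delta_u\ \ \ {-R}\,]$ and $\nu_\lambda:=R\nu_i-\nu_u$. We write $\nu:=\mathrm{col}(\nu_i,\nu_\lambda)$.

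The designer knows the function $H$, a bound $\bar\theta\ge|\Theta|$, and a compact convex set $P\ni p$ with nonempty interior. Force commands lie in a known nonempty compact set $\mathcal F\subset\mathbb R^{n_M}$. An *operating point* is an element $o=(q,F,p)$ of $\mathcal O:=Q\times\mathcal F\times P$.

**Assumption 1.**

(i) $\nabla^2_\lambda H\ge\mu I$ on $\mathbb R^{n_E}\times Q\times P$, for some $\mu>0$.

(ii) $k:=n_E-n_M\ge0$. With $\Sigma:=[0,1]^k$, a map $\Lambda$ is given such that, on a neighbourhood of $\mathcal O\times\Sigma$,
$$f(\Lambda(o,\sigma),q,p)=F,\qquad \operatorname{rank}\Lambda_\sigma=k.\tag{2}$$

Part (i) says that the incremental inductance is bounded. It implies
$$\lambda^\top h(\lambda,q,p)\ge\mu|\lambda|^2-C|\lambda|,\tag{3}$$
so a bound on $h$ gives a bound on $\lambda$. Part (ii) expresses full actuation. The map $\Lambda$ is a force allocation law, and $\sigma$ represents the freedom it leaves, such as the $d$-axis flux of a motor. The admissible fluxes at $o$ form the *force contour*
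$$\mathcal N(o):=\Lambda(o,\Sigma).$$

### B. Formulation of the self-calibration problem

Fix a known $V>0$. A *scenario* consists of admissible constants $p,\Theta$, any $\lambda(0)$, a continuous noise $\nu$, and any $V$-Lipschitz signals $q(t)\in Q$ and $F_d(t)\in\mathcal F$.

A *controller* is any causal rule that generates $u_m$ and estimates $\hat\lambda,\hat q,\hat p,\hat\Theta$ from $i_m$ and $F_d$. It may be set-valued or infinite-dimensional. Its error is
$$E:=|\hat\lambda-\lambda|+|\hat q-q|+|\hat p-p|+|\hat\Theta-\Theta|+\operatorname{dist}\big(\lambda,\mathcal N(q,F_d,p)\big).$$

The controller *solves the self-calibration problem* if there are $g,\bar u,\nu_0>0$ with the following property. In every scenario with $\nu_\infty:=\limsup_{t\to\infty}|\nu(t)|<\nu_0$, the closed loop has a solution on $[0,\infty)$, and every such solution satisfies
$$\limsup_{t\to\infty}|u_m(t)|\le\bar u,\qquad\limsup_{t\to\infty}E(t)\le g\,\nu_\infty.\tag{4}$$

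### C. Motivation for the scenario

If $E\to0$, then $F-F_d\to0$, so the excitation leaves no force ripple. Moreover $R$, $\delta_i$, $\delta_u$ and $\eta$ are all recovered.

As in the observers of [1], the mechanical equations are not used. Every load is therefore admitted, a locked shaft included, as is every outer loop generating $F_d$, provided the stated bounds hold.

Since (4) involves only the ultimate size of the noise, a controller cannot rely forever on an initial calibration experiment.

## III. Key Conditions and Main Technical Lemmas

### A. Identification of the admissible systems

The sensitivity of the energy to the unknowns $(\lambda,p)$ is
$$z(\lambda,q,p):=\nabla_{(\lambda,p)}H=\mathrm{col}\big(h,\ \lambda,\ \nabla_\eta H_E\big).$$
We consider two conditions, each required at every $o=(q,F,p)\in\mathcal O$.

**(G1)** The set $\{z(\lambda,q,p):\lambda\in\mathcal N(o)\}$ lies in no affine hyperplane of $\mathbb R^{n_E+n_p}$.

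**(G2)** If $(a,q',p')\in\mathbb R^{n_E}\times Q\times P$ satisfies
$$h(\lambda+a,q',p')=h(\lambda,q,p)\tag{5}$$
for all $\lambda\in\mathcal N(o)$, then $(a,q',p')=(0,q,p)$.

When $\eta$ is absent, (G1) says that fluxes and currents obey no affine relation along a force contour. Condition (G2) excludes distant ambiguities, such as a reversed magnet.

Wherever $h_q$ has full column rank, define
$$\Pi:=I-h_qh_q^\dagger,\qquad W:=\Pi\,[\,h_\lambda\ \ h_p\,].$$
For a small error $v$ in $(\lambda,p)$, the vector $Wv$ is the part of the current mismatch that no position error can explain.

**Lemma 1.** *Under Assumption 1, $h_q$ has full column rank on every contour. Moreover, $Wv=0$ at every point of $\mathcal N(o)$ if and only if $v^\top z$ is constant on $\mathcal N(o)$.*

*Proof.* Symmetry of the Hessian of $H$ gives $f_\lambda=-h_q^\top$ and $z_\lambda=[\,h_\lambda\ \ h_p\,]^\top$. Differentiating (2) yields
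$$h_q^\top\Lambda_F=-I,\qquad h_q^\top\Lambda_\sigma=0.\tag{6}$$
Hence $h_q$ has rank $n_M$, and $\operatorname{range}\Lambda_\sigma=\ker h_q^\top=\operatorname{range}\Pi$. Therefore
$$\frac{\partial}{\partial\sigma}\,v^\top z(\Lambda(o,\sigma),q,p)=(Wv)^\top\Lambda_\sigma.$$
Since $Wv\in\operatorname{range}\Lambda_\sigma$, this vanishes exactly when $Wv=0$. The claim follows because $\Sigma$ is connected. ∎

**Remark 1.** Let $w(\lambda,i)=0$ be a position-free relation, as assumed in [1]. Differentiating $w(\lambda,\nabla_\lambda H_E)=0$ gives $h_q^\top\nabla_iw=0$ and $\nabla_\lambda w=-h_\lambda\nabla_iw$. Thus the Hamiltonian flow $\dot\lambda=\nabla_iw$, $\tfrac{d}{dt}i=-\nabla_\lambda w$ preserves position and force. The relation used by the observer also generates a probe that the mechanics cannot feel. These orbits are the classical characteristics of a Hamilton–Jacobi equation [12].

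### B. Generation of the excitation

Given a path $\sigma:[0,1]\to\Sigma$, let $\lambda_o(\tau):=\Lambda(o,\sigma(\tau))$. Let $i_o(\tau)$ and $W_o(\tau)$ be the values of $h$ and $W$ at $(\lambda_o(\tau),q,p)$, and let
$$\xi_o(\tau):=\int_0^\tau\mathrm{col}(1,i_o(s))\,ds.$$
For $x=(x_\lambda,x_p,X)$, with blocks of the sizes of $\lambda,p,\Theta$, define the linear map
$$A(\xi)x:=\mathrm{col}(x_\lambda+X\xi,\ x_p).$$

**Lemma 2.** *Let Assumption 1, (G1) and (G2) hold. There exist a closed Lipschitz path $\sigma(\cdot)$, a number $\alpha>0$ and a nondecreasing function $\omega$ with $\omega(0^+)=0$ such that*
$$\int_0^1|W_oA(\xi_o)x|^2d\tau\ge2\alpha|x|^2,\tag{7}$$
$$|a|+|q'-q|+|p'-p|\le\omega\Big(\max_\tau\big|h(\lambda_o(\tau)+a,q',p')-i_o(\tau)\big|\Big)\tag{8}$$
*for all $o\in\mathcal O$, all $x$ and all $(a,q',p')\in\mathbb R^{n_E}\times Q\times P$.*

*Proof.* Fix $o$. By (G1) and Lemma 1 there are finitely many $\sigma_j\in\Sigma$ such that, at the points $\Lambda(o,\sigma_j)$,

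(a) the matrices $W$ have no common nonzero null vector;

(b) the vectors $\phi_j:=\mathrm{col}(1,h)$ span $\mathbb R^{n_E+1}$.

Both properties persist near $o$. By compactness, one finite set works uniformly on $\mathcal O$.

Suppose (5) holds at these points. Put $v:=\mathrm{col}(a,p'-p)$ and $d:=|v|+|q'-q|$. For $d\le1$, Taylor's formula gives at each point
$$[\,h_\lambda\ \ h_p\,]v+h_q(q'-q)=O(d^2).$$
Multiplying by $\Pi$ and using (a) gives $v=O(d^2)$, and then $q'-q=O(d^2)$. Hence $d=0$ or $d\ge d_0$, for a uniform $d_0>0$. Also $|a|\le a_0$ for a uniform $a_0$, by (3).

The tuples $(o,a,q',p')$ with $d\ge d_0$ and $|a|\le a_0$ form a compact set. By (G2), each has a neighbourhood on which (5) fails at some fixed $\sigma$. After adding finitely many points we obtain $\sigma_1,\dots,\sigma_J$ for which (5) forces $d=0$. By (3) and compactness, (8) then holds for any path through these points.

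Let $\ell$ be a closed polygonal path through all $\sigma_j$. Let $\ell_j$ be the same path with a pause of duration $\tau_0>0$ at $\sigma_j$. Take for $\sigma(\cdot)$ the concatenation
$$\ell,\ \ell,\ \ell_1,\ \ell,\ \ell_2,\ \ell,\ \dots,\ \ell_J,\ \ell,$$
with a common time scale that makes the total duration one.

Suppose $W_oA(\xi_o)x\equiv0$. At corresponding instants of two copies of $\ell$, the matrix $W_o$ is the same, and $\xi_o$ differs by a vector $\Delta$ that does not depend on the instant. Subtracting and using (a) gives $X\Delta=0$.

For the first two copies, $\Delta$ equals the increment $\Delta_0$ of $\xi_o$ over $\ell$. For the two copies adjacent to $\ell_j$, it equals $2\Delta_0+\tau_0\phi_j$. So $X\phi_j=0$ for all $j$, and $X=0$ by (b). Now (a) gives $x=0$. Compactness of $\mathcal O$ yields (7). ∎

**Remark 2.** Because of the pauses, the resistance and the voltage bias require no further condition.

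## IV. Robust Self-Calibration

### A. The controller

The controller alternates between tracking cycles and a search. Its ingredients are familiar: unit-vector sliding control [13], Newton-type observer updates [14], and separate phases for observation and control [15]. The positive constants $r,\rho,T,K,I_0$ and a closed polygonal path $\beta:[0,1]\to\mathbb R^{n_E}$ with $\beta(0)=0$ are selected in Appendix A. In a phase that starts at $t_0$, we write $\tau:=(t-t_0)/T$.

**Tracking cycle.** A cycle lasts $T$, and the variables $\bar q\in Q$, $\hat p\in P$, $\hat\Theta$ are held. With $\sigma(\cdot)$ from Lemma 2, let
$$\begin{aligned}
\dot{\hat\lambda}&=u_m+\hat\Theta\phi,\\
\hat q&=\arg\min\{|h(\hat\lambda,q',\hat p)-i_m|:\ q'\in Q,\ |q'-\bar q|\le r\},\\
u_m&\in-K\,\mathrm{Sgn}\big(\hat\lambda-\Lambda(\hat q,F_d,\hat p,\sigma(\tau))\big).
\end{aligned}\tag{9}$$
Starting from zero, integrate
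$$T\dot\xi=\phi,\qquad T\dot M=\Psi^\top\Psi,\qquad T\dot Y=\Psi^\top y.$$
Here $\Psi:=WA(\xi)$ and $y:=\Pi\,(h-i_m)$, with $W,\Pi,h$ evaluated at $(\hat\lambda,\hat q,\hat p)$.

With $\bar\lambda:=\Lambda(\bar q,F_d,\hat p,\sigma(\tau))$, the cycle continues only while
$$|\hat\lambda-\bar\lambda|+|i_m-h(\bar\lambda,\bar q,\hat p)|+T|\hat\Theta|<\rho.\tag{10}$$
If (10) fails, a search begins. If the cycle is completed, compute $\hat x=(\hat x_\lambda,\hat x_p,\hat X):=M^\dagger Y$ and update
$$\mathrm{col}(\hat\lambda,\hat p)\leftarrow\mathrm{col}(\hat\lambda,\hat p)-A(\xi)\hat x,\qquad\hat\Theta\leftarrow\hat\Theta-\hat X/T,\qquad\bar q\leftarrow\hat q.\tag{11}$$
Then project $\hat p$ onto $P$ and start a new cycle.

**Search.** The reported estimates are held while the following steps are executed.

- **S1.** Apply $u_m=-i_m$ until $|i_m|\le I_0$.
- **S2.** Apply $u_m=\beta'(\tau)/T$ for a time $T$, and record the values $i_l$ of $i_m$ at the vertices $\beta_l$. Choose $(\lambda^0,\bar q,\hat p)$ to minimize $\max_l|h(\lambda^0+\beta_l,\bar q,\hat p)-i_l|$ over the compact set $\mathcal K:=\{(\lambda,q,p)\in\mathbb R^{n_E}\times Q\times P:|h|\le I_0+1\}$.
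- **S3.** Compute $\lambda^1:=\Lambda(\bar q,F_d,\hat p,\sigma(0))$ and apply $u_m=(\lambda^1-\lambda^0)/T$ for a time $T$. Start a cycle with $\hat\lambda=\lambda^1$ and $\hat\Theta=0$.

### B. Main result

**Proposition 1.** *Under Assumption 1, the self-calibration problem is solvable if and only if (G1) and (G2) hold. In that case the controller of Subsection IV-A, suitably tuned, solves it from every initial controller state. If moreover $\nu=0$, then $E(t)$ decays exponentially after a finite transient.*

*Proof.* Sufficiency is proved in Appendix A. For necessity, assume that some controller achieves (4).

Take a solution in a scenario with $\nu=0$ and a constant operating point $(q,F,p)$. Then $E\to0$. Choose a constant vector $a$, a parameter $p'\in P$ and an admissible motion $q'(\cdot)$. Keep $F_d$, $\Theta$ and $\nu_\lambda=0$, and set
$$\nu_i:=h(\lambda,q,p)-h(\lambda+a,q',p').\tag{12}$$
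By (1), the flux $\lambda+a$, with the *same* $u_m$, $i_m$ and estimates, is a closed-loop solution of this new scenario. We call it the twin. If the ultimate size $\nu_\infty$ of (12) is below $\nu_0$, then (4) applied to the twin gives
$$|a|+|p'-p|+\limsup_{t\to\infty}|q'(t)-q|\le g\,\nu_\infty.\tag{13}$$

*Necessity of (G2).* Let (5) hold on $\mathcal N(o)$, and take $q'$ constant. Since $\lambda$ approaches $\mathcal N(o)$, the noise (12) tends to zero. Then (13) gives $(a,q',p')=(0,q,p)$.

*Necessity of (G1).* Suppose $v^\top z$ is constant on $\mathcal N(o)$, with $v=\mathrm{col}(a,c)\ne0$. By Lemma 1,
$$h_\lambda a+h_pc+h_q\zeta=0\quad\text{on }\mathcal N(o),\tag{14}$$
where $\zeta(\lambda):=-h_q^\dagger(h_\lambda a+h_pc)$. Using a cutoff, extend $\zeta$ to a smooth function of compact support.

The set $Q\times P$, with its circles unrolled, is convex and has interior points. Moving from $(q,p)$ towards one of them, we find $(q_\epsilon,p_\epsilon)=(q,p)+O(\epsilon)$ in $Q\times P$ such that
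$$(q_\epsilon+\epsilon\zeta(\lambda),\ p_\epsilon+\epsilon c)\in Q\times P$$
for all $\lambda$ and all small $\epsilon>0$.

Run the noise-free scenario at $(q_\epsilon,F,p_\epsilon)$. After some time $t_1$ we have $\operatorname{dist}(\lambda,\mathcal N(o))\le C\epsilon$ and, by (1) and (4), $|\dot\lambda|\le C$, with $C$ independent of $\epsilon$. Hence
$$q'(t):=q_\epsilon+\epsilon\,\zeta\big(\lambda(\max\{t,t_1\})\big)$$
is $V$-Lipschitz for small $\epsilon$.

Form the twin with this motion, shift $\epsilon a$ and parameter $p_\epsilon+\epsilon c$. By Taylor's formula and (14), its noise has $\nu_\infty=O(\epsilon^2)$. Then (13) reads $\epsilon(|a|+|c|)\le O(\epsilon^2)$, which is false for small $\epsilon$. ∎

**Remark 3.** The twin has the same $\Theta$, so knowing $R$ would not relax the conditions. Since the initial controller state is arbitrary, finitely many step changes of the unknown constants are covered. If $H$ and $\Lambda$ are analytic, (G1) and (G2) pass to every subcube of $\Sigma$, so the steady probing amplitude can be made arbitrarily small.

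### C. The role of saturation and of spare windings

**Corollary 1.** *Let Assumption 1 hold. Suppose that $n_E=n_M$, or that $H_E$ is a quadratic polynomial in $\lambda$. Then no controller achieves even $\operatorname{dist}(\lambda,\mathcal N(q,F_d,p))\to0$ in all scenarios with $\nu\to0$.*

*Proof.* Suppose one does. Run it without noise at a constant $o$ with $p$ interior to $P$, and let $\lambda_\infty\in\mathcal N(o)$ be a limit point of $\lambda$. By (6) there are arbitrarily small $a$ with $f(\lambda_\infty+a,q,p)\ne F$. Form the twin with the same $q$ and $\eta$ and with
$$\delta_i':=\delta_i+h(\lambda_\infty,q,p)-h(\lambda_\infty+a,q,p).$$
If $n_E=n_M$, the contour is the single point $\lambda_\infty$, so (12) tends to zero. If $H_E$ is quadratic, (12) is identically zero. In both cases the force of the twin does not tend to $F$, a contradiction. ∎

Both examples of [1] have quadratic energies and fall under this corollary. That saturation can reveal a constant offset is the principle of the fluxgate magnetometer [16]. The corollary shows that some magnetic nonlinearity is indispensable here. The next result shows that its count of windings is sharp.

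**Proposition 2.** *Let Assumption 1 hold with $n_E\ge n_M+1$. There is a finite-dimensional space $\mathcal V$ of smooth functions $\psi(\lambda,q,\eta)$, vanishing for large $|\lambda|$, with the following property. For almost every sufficiently small $\psi\in\mathcal V$, the energy $H_E+\psi$ satisfies Assumption 1, (G1) and (G2), with an allocation law that tends to $\Lambda$ as $\psi\to0$.*

The proof is in Appendix B. The perturbations need not respect the symmetries of the original machine.

## V. Two Physical Examples

### A. Saturated interior PMSM

Let $q$ be the electrical angle, ranging over the circle, and let $\lambda^d,\lambda^q$ be the components of $\lambda\in\mathbb R^2$ in the rotor frame. Consider
$$H_E=\tfrac12\gamma_d(\lambda^d-\lambda_m)^2+\tfrac12\gamma_q(\lambda^q)^2+\tfrac14\gamma_s|\lambda|^4.$$
The magnet flux $\lambda_m>0$ is known. The inverse inductances and the saturation coefficient, $\eta=(\gamma_d,\gamma_q,\gamma_s)$, are unknown. Let $P$ be the product of the disc $|\delta_i|\le\bar\delta$ and a box on which $\gamma_d>\gamma_q>0$ and $\gamma_s>0$. The torque is
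$$f=\lambda^q\,[\gamma_d\lambda_m-(\gamma_d-\gamma_q)\lambda^d].$$
We define $\Lambda$ by setting $\lambda^d=\sigma\lambda_m$ and solving $f=F$ for $\lambda^q$.

**Corollary 2.** *For this motor the problem is solvable if and only if $0\notin\mathcal F$ and $\bar\delta<\lambda_m\min_P\gamma_d$.*

*Proof.* If $F=0$, then $\lambda^q\equiv0$ and (G1) fails. If $F\ne0$, the contour is an arc of a hyperbola. On it, the constant $1$ and the seven components of $z$ span the same space as
$$|\lambda|^4,\quad|\lambda|^2\lambda^d,\quad|\lambda|^2\lambda^q,\quad(\lambda^d)^2,\quad(\lambda^q)^2,\quad\lambda^d,\quad\lambda^q,\quad1.$$
These are rational functions of $\lambda^d$, so a linear relation among them extends to the whole hyperbola. Each function grows faster than all those after it along one of the two asymptotes. They are therefore independent, and (G1) holds.

For (G2), write
$$h=\Gamma\lambda+\gamma_s|\lambda|^2\lambda-\gamma_d\lambda_me+\delta_i,$$
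where $e:=\mathrm{col}(\cos q,\sin q)$, and $\Gamma$ has the eigenvalue $\gamma_d$ along $e$ and $\gamma_q$ across it. Identity (5) also extends to the hyperbola. As $\lambda^d\to\infty$, its cubic terms give $\gamma_s'=\gamma_s$. Its quadratic terms then give $a+2(a^\top e)e=0$, so $a=0$.

Now $(\Gamma'-\Gamma)\lambda$ is constant on the hyperbola, so $\Gamma'=\Gamma$. Hence $\eta'=\eta$ and $q'\in\{q,q+\pi\}$. The first case gives $\delta_i'=\delta_i$. In the second, (5) is equivalent to $\delta_i-\delta_i'=2\gamma_d\lambda_me$, which is possible exactly when $\bar\delta\ge\gamma_d\lambda_m$. ∎

If $\lambda_m$ is also unknown, (G1) fails, because $\partial H_E/\partial\lambda_m$ is affine in $\lambda$.

### B. Multi-axis magnetic levitation

Take $n_E=n_M+1$ electromagnets with a common unknown saturation coefficient $\eta$:
$$H_E=\sum_j\Big[\tfrac12(g_j-b_j^\top q)\lambda_j^2+\tfrac14\eta\lambda_j^4\Big].$$
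Assume $\eta>0$ on $P$ and $g_j>b_j^\top q$ on the box $Q$. Assume also that the $b_j$ span $\mathbb R^{n_M}$ and that $\sum_j\kappa_jb_j=0$ for some $\kappa_j>0$.

Choose linear functions $c_j(F)$ with $F=\frac12\sum_j\kappa_jc_j(F)b_j$. Their differences are uniquely determined. Since $f=\frac12\sum_jb_j\lambda_j^2$, an allocation law is given by
$$\lambda_j=\sqrt{\kappa_jw_j},\qquad w_j:=c_j(F)+\sigma_0+\sigma,$$
with $\sigma_0$ large enough that all $w_j>0$.

**Corollary 3.** *For this system the problem is solvable if and only if the numbers $c_j(F)$ are pairwise distinct for each $F\in\mathcal F$.*

*Proof.* Component $j$ of (5) is an identity between cubic polynomials in $\lambda_j$ on an interval. Comparing coefficients gives $\eta'=\eta$, $a_j=0$, $b_j^\top q'=b_j^\top q$ and equal biases. So (G2) always holds.

If $c_j=c_l$ with $j\neq l$, then $\lambda_j$ and $\lambda_l$ are proportional and (G1) fails. Otherwise (G1) amounts to the independence of $1$, $\sum_j\kappa_j^2w_j^2$ and all $w_j^{1/2},w_j^{3/2}$, as functions of $\sigma$. Continue a linear relation among them to decreasing $\sigma$. The branch points are distinct, so the coefficients of the fractional powers vanish one pair at a time. The two remaining functions are polynomials of degrees zero and two, hence independent. ∎

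The benchmark of [1], with saturation added, has $b_1=1/k_1$, $b_2=-1/k_2$ and $\kappa_j=k_j$. Then $c_1-c_2=2F$, and the condition is $0\notin\mathcal F$. Together, the two examples show that neither of (G1), (G2) implies the other.

## VI. Conclusions and Future Work

For fully actuated systems satisfying Assumption 1, with known bounds on parameters and rates, self-calibration without force ripple is decided by two static tests on the magnetic energy. They take the place of both the quadratic relation and the PE hypothesis of [1], at the price of designing the voltage together with the observer.

Some questions remain open.

- The controller uses ideal sliding modes, its tuning constants come from compactness arguments, and it has not been tested numerically. What is achievable under a prescribed voltage limit is unknown.
- The impossibility results concern controllers that must work for every motion of bounded speed. An exact mechanical model may allow weaker conditions.
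- Hysteresis and windings without a voltage source are outside the model.

## Appendix

### A. Proof of sufficiency in Proposition 1

We choose $r$, $\rho$, an auxiliary number $\epsilon$, $I_0$, $\beta$, $T$, $K$ and $\nu_0$, in this order, with
$$\max\{T,\nu_0\}\le\epsilon\le\rho\le r\le1.$$
Unless stated otherwise, constants depend only on the known data and on $\sigma(\cdot)$. In Steps 1–5, $\bar\nu\le\nu_0$ is the supremum of $|\nu|$ over the phase considered.

For a cycle starting at $t_0$, define
$$x=(x_\lambda,x_p,X):=\big(\hat\lambda(t_0)-\lambda(t_0),\ \hat p-p,\ T(\hat\Theta-\Theta)\big).$$
While (10) holds, $\hat\lambda$, $\phi$ and $\xi$ are bounded, and so is $\lambda$ by (3). From (1) and (9),
$$d:=\mathrm{col}(\hat\lambda-\lambda,\ \hat p-p)=A(\xi)x+O(\bar\nu).\tag{15}$$

**Step 1: position estimate.** Let $B:=\{q'\in Q:|q'-\bar q|\le r\}$ and assume (10). On $B$, the residual $h(\hat\lambda,\cdot,\hat p)-i_m$ is $O(r)$. Its Jacobian is within $O(r)$ of $h_q(\bar\lambda,\bar q,\hat p)$, whose least singular value is uniformly positive by Lemma 1.

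Fix $r$ so small that the squared residual is strongly convex on $B$ and $h(\hat\lambda,\cdot,\hat p)$ is uniformly bi-Lipschitz there, with Jacobian uniformly of full rank. Then $\hat q$ is unique and continuous in $(\hat\lambda,i_m)$. By minimality,
$$|\hat q-q'|\le C\,|h(\hat\lambda,q',\hat p)-i_m|\qquad\text{for all }q'\in B.$$
Taking $q'=\bar q$ gives $\hat q-\bar q=O(\rho)$.

If $q(t)\in B$, take $q'=q(t)$. Expanding $h(\lambda,q,p)$ about $(\hat\lambda,\hat q,\hat p)$, and using $\Pi h_q=0$ and (15), we get
$$|\hat q-q|\le C_1(|x|+\bar\nu),\qquad y=\Psi x+O(|x|^2+\bar\nu).\tag{16}$$

**Step 2: every completed cycle contracts the error.** Let $\bar o:=(\bar q,F_d(t_0),\hat p)$. By (10) and $T\le\rho$, throughout the cycle
$$\hat\lambda=\lambda_{\bar o}+O(\rho),\quad i_m=i_{\bar o}+O(\rho),\quad\xi=\xi_{\bar o}+O(\rho),\quad X=O(\rho).$$
Then (15) gives $\lambda=\lambda_{\bar o}-x_\lambda+O(\rho)$. Since $q(t)=q(t_0)+O(\rho)$, the output equation yields
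$$h(\lambda_{\bar o}(\tau)-x_\lambda,\ q(t_0),\ p)=i_{\bar o}(\tau)+O(\rho),\qquad0\le\tau\le1.$$
By (8),
$$|x|+|q(t)-\bar q|\le\omega(C\rho)+C\rho.\tag{17}$$
For small $\rho$ we thus have $q(t)\in B$, and (16) applies.

Moreover $\Psi=W_{\bar o}A(\xi_{\bar o})+O(\rho)$, so for small $\rho$ inequality (7) gives $M\ge\alpha I$ at the end of the cycle. Hence $\hat x-x=O(|x|^2+\bar\nu)$. Projection onto $P$ does not increase $|\hat p-p|$. By (11) and (15), the error at the start of the next cycle satisfies $|x^+|\le C(|x|^2+\bar\nu)$. Using (17), we fix $\rho$ so that
$$|x^+|\le\tfrac12|x|+C\bar\nu.\tag{18}$$

**Step 3: flux loop.** Define
$$s:=\lambda-\Lambda(q(t),F_d(t),p,\sigma(\tau)).$$
This signal is continuous across consecutive cycles, because $\sigma(\cdot)$ is closed. The argument of $\mathrm{Sgn}$ in (9) is $s+\tilde s$. If $q(t)\in B$, then (15) and (16) give, after enlarging $C_1\ge1$,
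$$|\tilde s|\le C_1(|x|+\bar\nu).\tag{19}$$

While (10) holds, $|\dot s-u_m|\le L$ almost everywhere, with a known $L=C/T$. Set $K:=2(L+1)$. If $|s|>3|\tilde s|$, the cosine of the angle between $s$ and $s+\tilde s$ is at least $(|s|-|\tilde s|)/(|s|+|\tilde s|)\ge\frac12$. Therefore, almost everywhere,
$$|s|>3|\tilde s|\quad\Longrightarrow\quad\tfrac{d}{dt}|s|\le-1.\tag{20}$$

**Step 4: good starts persist.** Call the start of a cycle *good* if
$$|x|\le\epsilon,\qquad|\bar q-q|\le2C_1\epsilon,\qquad|s|\le6C_1\epsilon.$$
At a good start, the left side of (10) is $O(\epsilon)$.

For small $\epsilon$ we have $q(t)\in B$ during the cycle. As long as (10) holds, (15), (19) and (20) give $d=O(\epsilon)$ and $|s|\le6C_1\epsilon$. The left side of (10) is then at most
$$C\big(|d|+|s|+|\bar q-q|+|X|+T+\bar\nu\big)=O(\epsilon).$$
Fix $\epsilon$ so that this is below $\rho/2$. By continuity, the cycle is completed. By (16) and (18), the next start is good if $\nu_0$ is small enough.

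**Step 5: a search produces a good start.** In S1, the function $U:=\frac12\lambda^\top(I+R)^{-1}\lambda$ satisfies
$$\dot U\le-\mu|\lambda|^2+C_2|\lambda|$$
by (1) and (3). If S1 were continued, $\lambda$ would reach the ball $|\lambda|\le(C_2+1)/\mu$ in finite time. Choose $I_0$ larger than the maximum of $|h|+1$ over that ball and $Q\times P$. Then S1 terminates, and at its end $(\lambda,q,p)\in\mathcal K$.

Distinct points of $\mathcal K$ define distinct functions $b\mapsto h(\lambda+b,q,p)$ on $\mathbb R^{n_E}$. Indeed, equality of two such functions implies (5) with $a=\lambda'-\lambda$, and (G2) applies. Given $\epsilon'>0$, the pairs in $\mathcal K$ at distance at least $\epsilon'$ form a compact set. So there are finitely many vectors $\beta_l$ and a margin $m_0>0$ such that the two functions of every such pair differ by at least $m_0$ at some $\beta_l$. Take these vectors as vertices of $\beta$.

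During S2 and S3 the integral of $u_m$ is bounded independently of $T$, while $\dot\lambda-u_m$ is bounded on bounded sets of $\lambda$. For small $T$, the flux increment thus differs from the integral of $u_m$ by at most $C_\beta T$. Here $C_\beta$ denotes constants that depend on $\beta$.

The true triple at the start of S2 therefore fits the samples within $C_\beta(T+\bar\nu)$. This is less than $m_0/2$ for small $T$ and $\nu_0$, so every minimizer lies within $\epsilon'$ of that triple. At the end of S3,
$$|x|+|\bar q-q|+|s|\le C_3\epsilon'+C_\beta T.$$
Choose $\epsilon':=\epsilon/(2C_3)$, and then $T$ and $\nu_0$ small enough. The start is good.

**Step 6: conclusion.** Within a cycle, the closed loop is a differential inclusion whose right side is upper semicontinuous with compact convex values. Local solutions therefore exist. There is no finite escape: use $U$ in S1, and $\frac12\lambda^\top R^{-1}\lambda$ in the other phases, where $u_m$ is bounded. Each search lasts at least $2T$ and each completed cycle lasts $T$, so switching times do not accumulate. Solutions thus extend to $[0,\infty)$.

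Let $\nu_\infty<\nu_0$, so that $|\nu|\le\nu_0$ from some time on. Whatever the controller state at that time, the cycle or search in progress ends in finite time. If a search starts later, Steps 4 and 5 show that it is the last one. In either case, all cycles are eventually completed, and then $|u_m|\le K$.

By (18), $\limsup|x|\le C\nu_\infty$. By (15), (16), (19) and (20), the same type of bound holds for $d$, $\hat q-q$ and $s$. Since $\hat\Theta-\Theta=X/T$ and $\operatorname{dist}(\lambda,\mathcal N(q,F_d,p))\le|s|$, we obtain (4).

If $\nu=0$, then $|x|$ is at least halved in every cycle. Hence $|\tilde s|\le b(t):=b_02^{-t/T}$ for some $b_0$ and all large $t$. Once $3|\dot b|\le\frac12$, implication (20) makes $|s|-3b$ decrease at rate at least $\frac12$ whenever it is positive. So $|s|\le3b$ eventually, and $E$ decays exponentially. ∎

### B. Proof of Proposition 2

The argument is a dimension count, in the manner of generic observability theorems [17].

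**The perturbations.** Let $D:=3n_M+2n_p+n_E$ and $N:=D+1$. Let $\mathcal V$ consist of the polynomials of degree at most $4N-1$ in $(\lambda,q,\eta)$, multiplied by a fixed cutoff in $\lambda$. Angles enter through their sines and cosines. The cutoff equals one on a large open ball. By (3), this ball can be chosen to contain, for all small $\psi$, all contours and all points $\lambda+a$ occurring in (5).

The gradients of $\psi\in\mathcal V$ at up to $2N$ distinct points over this ball can be prescribed independently. To adjust the gradient at one point only, multiply an affine function vanishing there by the squared distances to the other points.

For small $\psi$, Assumption 1(i) holds with $\mu/2$. By the implicit function theorem, the equation
$$F'-\nabla_q\psi\big(\Lambda(q,F',p,\sigma),q,\eta\big)=F$$
has a unique smooth solution $F'(o,\sigma)$ near $F$. Define $\Lambda^\psi(o,\sigma):=\Lambda(q,F',p,\sigma)$. By (6), $[\,\Lambda_F\ \ \Lambda_\sigma\,]$ is invertible. Hence $\Lambda^\psi_\sigma=\Lambda_\sigma+\Lambda_F\,\partial F'/\partial\sigma$ has rank $k$, and Assumption 1(ii) holds.

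The map $(F,\sigma)\mapsto\Lambda$ is locally injective, uniformly on $\mathcal O\times\Sigma$. Since $k\ge1$, we can fix $2N$ distinct, mutually close points $\sigma_j\in\Sigma$ such that the fluxes
$$\lambda_j:=\Lambda(q,F_j,p,\sigma_j)$$
are distinct whenever all $F_j$ are close to $F$. For $F_j=F'(o,\sigma_j)$ they lie on the perturbed contour.

**A counting principle.** Suppose a manifold $\mathcal X$ smoothly parameterizes systems of $n$ independent affine equations on $\psi$, with $\dim\mathcal X<n$. The functions $\psi$ that solve at least one of these systems form the smooth image of a manifold of dimension $\dim\mathcal X+\dim\mathcal V-n<\dim\mathcal V$. They therefore form a null set. Below, $o$, $q'$ and $p'$ range over small open neighbourhoods of their domains.

**Failure of (G1).** Suppose (G1) fails for $H+\psi$ at $o$. For $j\le N$, let $(i_j,-F,e_j)$ be the gradient of $H+\psi$ with respect to $(\lambda,q,\eta)$ at $(\lambda_j,q,p)$. There are a unit vector $(a,c,c')$ and a number $b$ with
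$$a^\top i_j+c^\top\lambda_j+c'^\top e_j=b,\qquad j=1,\dots,N,\tag{21}$$
and the same relation holds along the whole perturbed contour.

If $(a,c')=0$, then $c^\top\Lambda^\psi_\sigma=0$. In that case $c^\top\Lambda_F\ne0$ at each sample, since otherwise $c^\top[\,\Lambda_F\ \ \Lambda_\sigma\,]=0$ and $c=0$. So in all cases equation $j$ of (21) has nonzero derivative with respect to $(F_j,i_j,e_j)$.

Let $\mathcal X$ be the set of tuples $\big(o,a,c,c',b,(F_j,i_j,e_j)_{j\le N}\big)$ that satisfy (21) with this regularity property. With $n_0:=n_E+n_M+n_\eta$, it is a manifold of dimension at most $D+N(n_0-1)$. Each tuple prescribes $N$ gradients of $\psi$, that is, $Nn_0$ independent equations. Since $N>D$, these $\psi$ form a null set.

**Failure of (G2).** Suppose (5) holds on a perturbed contour with $(a,q',p')\ne(0,q,p)$. Then $(a,q',\eta')\ne(0,q,\eta)$, for otherwise (5) would force $\delta_i'=\delta_i$.

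A coincidence $(\lambda_j+a,q',\eta')=(\lambda_l,q,\eta)$ thus requires $a\neq0$, so such coincidences link the $2N$ indices into disjoint chains without cycles. Taking alternate indices in each chain, we find $N$ indices for which the $2N$ points $(\lambda_j,q,\eta)$ and $(\lambda_j+a,q',\eta')$ are distinct.

For each of the finitely many choices of indices, let $\mathcal X$ be the open set of tuples $\big(o,a,q',p',(F_j,i_j)_j\big)$ with this distinctness property. Its dimension is $D+N(n_M+n_E)$. A tuple prescribes the $(\lambda,q)$-gradient of $H+\psi$ at $(\lambda_j,q,p)$ to be $(i_j,-F)$, and its $\lambda$-gradient at $(\lambda_j+a,q',p')$ to be $i_j$. These are $N(n_M+2n_E)$ independent equations. Since $Nn_E>D$, these $\psi$ also form a null set. ∎
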